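\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assu}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pd}{\mathscr{P}_2(\mathbb{R}^d)}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

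\title{A short proof of the non-smooth Pontryagin maximum principle\\
with state constraints over Wasserstein spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Urrea and Treum\'un recently proved a Pontryagin maximum principle for Bolza
problems on $\Pd$ with locally Lipschitz costs and state constraints and an
arbitrary initial measure. They regularize the data, apply Ekeland's principle
and pass to the limit. We give a direct proof with no approximating problem.
Fast switching between controls produces a convex set of variations, none of
which decreases both the cost and all the active constraints to first order.
Two applications of the Hahn--Banach theorem then give the multipliers and the
measurable subgradients. The proof also shows that the running cost need not be
convex along plans or of separated form.
\end{abstract}

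\section{Introduction}

This paper is about necessary conditions for the problem
\begin{equation}\tag{OCP}\label{OCP}
\begin{aligned}
\min_{u\in\mcU_{ad}}\quad & J(u):=\mcJ(\mu^u_T)+\int_0^T L(t,u_t,\mu^u_t)\,dt\\
\text{s.t.}\quad & \partial_t\mu^u_t+\operatorname{div}\big(f[\mu^u_t](t,u_t,\cdot)\,\mu^u_t\big)=0,
\qquad \mu^u_{|t=0}=\mu_0,\\
& g(\mu^u_t)\le 0\qquad\forall t\in[0,T].
\end{aligned}
\end{equation}
The state $\mu^u_t\in\Pd$ describes a population of interacting agents steered
by a common control. The functionals $\mcJ$, $L$ and $g$ are only locally
Lipschitz in the measure, which allows for transport distances to a target.

For differentiable data and compactly supported measures, Bonnet and Rossi
\cite{BR} obtained a Pontryagin maximum principle (PMP) by needle variations.
Constraints were treated in \cite{Bo} by packages of needles and a multiplier
rule, in \cite{BF} by relaxation and separation, and in \cite{U} by diffusive
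perturbations and Ekeland's principle. Averboukh and Khlopin \cite{AK} studied
smooth unconstrained problems in Lagrangian coordinates, without compact
supports. The non-smooth problem \eqref{OCP} was solved by Urrea and Treum\'un,
who defined a Clarke subdifferential on $\Pd$ and proved a PMP in terms of it
\cite[Theorem~2.1]{UT}.

Their proof is the only one we know. It transfers the Lasry--Lions
regularization to $\Pd$, renorms $C([0,T])$, and applies Ekeland's principle and
Lyapunov's convexity theorem to a penalized smooth problem. The regularization
must then be removed. This takes Benoist's theorem on limits of regularized
gradients, a pullback built from parallel transport, and compactness and
disintegration of measures on weakly compact balls. To identify the limit, $L$
is assumed to be convex along plans or of the form $L_1(t,u)+L_2(\mu)$.

Our contribution is a proof that uses none of these tools and does not need this
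assumption. The point is that \eqref{OCP} has only inequality constraints once
the state is expressed through the control. An \emph{upper} first-order estimate
of the cost and the constraint is therefore enough to test optimality. Clarke's
directional derivative is such an estimate, and it is sublinear, so the
Hahn--Banach theorem applies at the minimizer itself. We apply it first in a
space of continuous functions, which gives the multipliers. We apply it again in
an $L^2$ space, where the resulting functional is already a measurable family of
subgradients. Apart from basic integration theory, we rely on the Hahn--Banach,
Riesz and Cauchy--Lipschitz theorems, Gr\"onwall's lemma, the method of
characteristics, and the first properties of Clarke's derivative.

The ingredients are classical. Separating variations from directions of decrease
is the scheme of Dubovitskii and Milyutin \cite{DM}, developed for non-smooth
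functionals in \cite{Ps,IT}. Its closest Wasserstein version is \cite{BF}, for
smooth final-point constraints. Fast switching goes back to Gamkrelidze
\cite{Ga}, and here it replaces the diffusive perturbations of \cite{LY,U,UT}.
Our two separation steps are the arguments behind Clarke's rules for maxima and
integrals \cite[Sections~2.7 and~2.8]{Cl}. The statement of the theorem, the
subdifferential and the expansion of the flow in $L^2_{\mu_0}$ are taken from
\cite{UT}, but no result of that paper is used in the proof.

\paragraph{Structure of the paper.}
Section~\ref{sec:form} gives the hypotheses and the theorem.
Sections~\ref{sec:prelim} and~\ref{sec:clarke} contain three short lemmas, and
Section~\ref{sec:pmp} proves the theorem. The perturbed controls are constructed
in Appendix~\ref{app:pert}, and the adjoint equation is solved in
Appendix~\ref{app:adj}.

\section{Formulation of the problem}\label{sec:form}

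\subsection{Preliminaries and notation}

We write $\Pd$ for the probability measures with
$M_2(\mu):=(\int|x|^2d\mu)^{1/2}<\infty$, $\dW$ for the quadratic Wasserstein
distance, and $\phi_\#\mu$ for the image of $\mu$ under $\phi$. The space
$L^2_\mu:=L^2(\mu;\R^d)$ has inner product $\inner{\cdot,\cdot}_\mu$. A function
$\mcG:\Pd\to\R$ is \emph{differentiable} at $\mu$, with gradient
$\nabla_\mu\mcG(\mu)\in L^2_\mu$, if
\begin{equation}\label{eq:diff}
\mcG(\nu)=\mcG(\mu)+\int\inner{\nabla_\mu\mcG(\mu)(x),y-x}\,d\gamma(x,y)
+o\big(\norm{y-x}_{L^2(\gamma)}\big)
\end{equation}
for $\nu\in\Pd$ and arbitrary couplings $\gamma$ of $\mu$ and $\nu$. For an
$\R^d$-valued function, $\nabla_\mu$ is the matrix whose rows are the gradients
of the components.

\begin{definition}[Clarke subdifferential, {\cite[Definitions 4.1 and 4.2]{UT}}]
Let $\mcG:\Pd\to\R$ be locally Lipschitz. A field $\zeta\in L^2_\mu$ belongs to
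$\partial_C\mcG(\mu)$ if, for each continuous $w:\R^d\to\R^d$ of at most linear
growth,
\[
\inner{\zeta,w}_\mu\le D\mcG(\mu)(w):=
\limsup_{\nu\to\mu,\ \rho\searrow0}\frac{\mcG((\id+\rho w)_\#\nu)-\mcG(\nu)}{\rho}.
\]
\end{definition}

\subsection{Setting of the problem}

Fix $T\in[0,\infty)$, $\mu_0\in\Pd$ and a separable metric space $(U,d_U)$ with
a base point $o$. The controls form the space $\mcU_{ad}:=L^2((0,T);U)$, with
distance $d_{L^2}(u,v):=(\int_0^Td_U^2(u_t,v_t)\,dt)^{1/2}$.

\begin{assu}[Dynamics]\label{A1}
The field $f[\mu](t,u,x)\in\R^d$ is measurable in $t$. There are
$\ell_f\in L^2(0,T)$, $m_f\in L^1(0,T)$ and $c_f>0$ such that the following
hold for a.e.\ $t$ and all values of the other variables.
\begin{enumerate}[i)]
\item $|f[\mu](t,u,x)-f[\nu](t,v,y)|\le\ell_f(t)\big(d_U(u,v)+|x-y|+\dW(\mu,\nu)\big)$.
\item $|f[\mu](t,u,x)|\le m_f(t)+c_f\big(d_U(u,o)+|x|+M_2(\mu)\big)$.
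\item The derivatives $D_xf[\mu](t,u,x)$ and $\nabla_\mu f[\mu](t,u,x)(y)$ exist
and are continuous in $(x,\mu)$ and in $(x,\mu,y)$, respectively.
\end{enumerate}
\end{assu}

\begin{assu}[Cost and constraint]\label{A2}
Both $\mcJ:\Pd\to\R$ and $g:\Pd\to\R$ are locally Lipschitz.
\end{assu}

\begin{assu}[Lagrangian]\label{A3}
The function $L:[0,T]\times U\times\Pd\to\R$ is continuous in $(t,u)$. Each
$\mu$ has a neighborhood on which the functions $L(t,u,\cdot)$ are Lipschitz
with a constant independent of $(t,u)$.
\end{assu}

In particular, $L$ is jointly continuous. For each control, the continuity
equation has a unique distributional solution $\mu^u\in AC([0,T];\Pd)$; see
Section~\ref{sec:CE}. The flow of its velocity field is denoted by
$\Phi^u_{(0,t)}$.

A \emph{local minimizer} is a feasible pair $(\mu^*,u^*)$ of finite cost such
that $J(u^*)\le J(u)$ whenever $u$ is feasible, has finite cost, and
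$d_{L^2}(u,u^*)+\sup_t\dW(\mu^u_t,\mu^*_t)$ is small enough. This covers local
minimality with respect to either the control or the trajectory. Finiteness of
$J(u^*)$ is also understood in \cite{UT}.

\subsection{Main result}

For $\gamma\in\mathscr P_2(\R^d\times\R^d)$ with first marginal $\mu$, the
Hamiltonian is
\[
H(t,u,\gamma,\alpha):=\int\inner{r,f[\mu](t,u,x)}\,d\gamma(x,r)-\alpha L(t,u,\mu).
\]
Given $(\mu^*,u^*)$, we abbreviate $X^*_t:=\Phi^{u^*}_{(0,t)}$ and
\[
a_t(x):=D_xf[\mu^*_t]\big(t,u^*_t,X^*_t(x)\big),\qquad
k_t(x,y):=\nabla_\mu f[\mu^*_t]\big(t,u^*_t,X^*_t(x)\big)\big(X^*_t(y)\big).
\]

\begin{theorem}[Non-smooth PMP]\label{thm:main}
Under [A\ref{A1}]--[A\ref{A3}], each local minimizer $(\mu^*,u^*)$ of
\eqref{OCP} admits a number $\alpha^*\in[0,1]$, a non-negative Radon measure
$\lambda^*$ on $[0,T]$, and subgradients
\[
\zeta^*_\mcJ\in\partial_C\mcJ(\mu^*_T),\qquad
\zeta^*_L(t)\in\partial_CL(t,u^*_t,\cdot)(\mu^*_t)\ \ \text{a.e.},\qquad
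\zeta^*_g(t)\in\partial_Cg(\mu^*_t)\ \ \lambda^*\text{-a.e.},
\]
with $\zeta^*_L(t)(x)$ and $\zeta^*_g(t)(x)$ Borel in $(t,x)$, that satisfy the
following conditions.
\begin{enumerate}
\item \textbf{Non-triviality.} $\alpha^*+\lambda^*([0,T])=1$.
\item \textbf{Complementary slackness.}
$\supp\lambda^*\subset I:=\{t\in[0,T]:g(\mu^*_t)=0\}$.
\item \textbf{Adjoint equation.} Put
$m^*(t,x):=\int_{[0,t]}\zeta^*_g(s)(X^*_s(x))\,\lambda^*(ds)$. Exactly one
$P^*\in BV([0,T];L^2_{\mu_0})$ satisfies, for $\mu_0$-a.e.\ $x$,
\begin{equation}\label{eq:adj}
\left\{
\begin{aligned}
dP^*(t,x)&=\Big[-a_t(x)^\top P^*(t,x)-\int k_t(y,x)^\top P^*(t,y)\,d\mu_0(y)\\
&\qquad+\alpha^*\zeta^*_L(t)\big(X^*_t(x)\big)\Big]dt+dm^*(t,x),\\
P^*(T,x)&=-\alpha^*\zeta^*_\mcJ\big(X^*_T(x)\big).
\end{aligned}
\right.
\end{equation}
The co-state $\gamma^*_t:=(X^*_t,P^*(t,\cdot))_\#\mu_0$ has first marginal
$\mu^*_t$ and is of bounded variation in $\mathscr P_2(\R^d\times\R^d)$.
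\item \textbf{Maximization condition.}
$H(t,u^*_t,\gamma^*_t,\alpha^*)=\max_{u\in U}H(t,u,\gamma^*_t,\alpha^*)$ for
a.e.\ $t$.
\end{enumerate}
\end{theorem}

As in \cite[Appendix~C]{UT}, the first equation in \eqref{eq:adj} means that
$P^*-m^*$ is absolutely continuous in $t$, with derivative given by the bracket.

\begin{remark}[On the assumptions]
The hypotheses of \cite{UT} imply ours, so Theorem~\ref{thm:main} contains
\cite[Theorem~2.1]{UT}. The structural condition on $L$ discussed in
\cite[Remark~2.3]{UT} is absent. This matters already for tracking a moving
target. Let $d=1$, $T>0$ and
\[
L(t,u,\mu)=\dW^2(\mu,\sigma_t),\qquad\sigma_t=\tfrac12(\delta_{-1-t}+\delta_{1+t}).
\]
Then [A\ref{A3}] holds. This $L$ is not convex along plans, since interpolation
along $(\id,-\id)_\#\sigma_t$ joins $\sigma_t$ to itself through $\delta_0$. It
is not of separated form, since $L(t,u,\delta_0)-L(t,u,\sigma_0)=1+2t$.
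\end{remark}

From now on, [A\ref{A1}]--[A\ref{A3}] hold and $(\mu^*,u^*)$ is a local
minimizer, with $u^*$ taken Borel.

\section{Preliminaries on \texorpdfstring{$\Pd$}{P2(Rd)}}\label{sec:prelim}

\subsection{Lifting technique}

We work in the separable Hilbert space $V:=L^2_{\mu_0}$, with inner product
$\inner{\cdot,\cdot}$ and norm $\norm{\cdot}$, and we fix a countable dense set
$V_0\subset V$. A weakly measurable curve in $V$ is measurable. Up to a null set
of times it has a representative that is Borel in $(t,x)$, and by Fubini's
theorem its integrals can be computed pointwise in $x$.

For $X\in V$ and $\mcG:\Pd\to\R$, set
\[
\hat\mcG(X):=\mcG(X_\#\mu_0),\qquad F(t,u,X):=f[X_\#\mu_0](t,u,X(\cdot))\in V.
\]
Since $\dW(X_\#\mu_0,Y_\#\mu_0)\le\norm{X-Y}$, the lift $\hat\mcG$ inherits the
local Lipschitz constants of $\mcG$, and
\begin{equation}\label{eq:Flip}
\norm{F(t,u,X)-F(t,v,Y)}\le\ell_f(t)\big(d_U(u,v)+2\norm{X-Y}\big).
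\end{equation}

\subsection{Continuity equation}\label{sec:CE}

We use the Cauchy--Lipschitz theorem in $\R^d$ and in $V$ in the following form.
Suppose that $G(t,Y)$ is measurable in $t$, Lipschitz in $Y$ with a constant
integrable in $t$, and integrable at $Y=0$. Then $\dot Y=G(t,Y)$ has a unique
absolutely continuous solution on $[0,T]$ for each initial or terminal value.

Let $\mu^u$ solve the continuity equation. The theorem applies to the field
$f[\mu^u_t](t,u_t,x)$, so $X^u_t:=\Phi^u_{(0,t)}$ is a homeomorphism of $\R^d$
of linear growth. Both $X^u_t$ and its inverse are continuous in $(t,x)$. A
continuous curve in $\Pd$ that solves the continuity equation for such a field
is transported by the flow \cite[Proposition~8.1.8]{AGS}. Hence
\begin{equation}\label{eq:ode}
\mu^u_t=(X^u_t)_\#\mu_0,\qquad X^u_t=\id+\int_0^tF(s,u_s,X^u_s)\,ds\quad\text{in }V.
\end{equation}
Conversely, this equation in $V$ has a unique solution by \eqref{eq:Flip} and
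[A\ref{A1}.ii], and the image of $\mu_0$ under it solves the continuity equation
by the chain rule. Thus $\mu^u$ exists and is unique.

The map $F$ need not be Fr\'echet differentiable in $X$, as noted in
\cite{AK,UT}. Directional derivatives will suffice.

\begin{lemma}[Linearized dynamics]\label{lem:A}
For a.e.\ $t$ and every $Y\in V$, as $\rho\searrow0$,
\[
\frac{F(t,u^*_t,X^*_t+\rho Y)-F(t,u^*_t,X^*_t)}{\rho}\longrightarrow
A_tY:=a_tY+\int k_t(\cdot,y)Y(y)\,d\mu_0(y)\quad\text{in }V.
\]
The operator $A_t$ has norm at most $2\ell_f(t)$ and adjoint
$A_t^\top Y=a_t^\top Y+\int k_t(y,\cdot)^\top Y(y)\,d\mu_0(y)$. Both $A_tY$ and
$A_t^\top Y$ are measurable in $t$.
\end{lemma}

\begin{proof}
Omit $(t,u^*_t)$, and put $X:=X^*_t$ and $\nu_\rho:=(X+\rho Y)_\#\mu_0$. At a
point $x$, the quotient equals
\[
\int_0^1D_xf[\nu_\rho]\big(X(x)+s\rho Y(x)\big)Y(x)\,ds
+\frac{f[\nu_\rho](X(x))-f[\nu_0](X(x))}{\rho}.
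\]
The first term tends to $a_t(x)Y(x)$ by continuity of $D_xf$. The second tends
to $\int k_t(x,y)Y(y)\,d\mu_0(y)$, by \eqref{eq:diff} with
$\gamma=(X,X+\rho Y)_\#\mu_0$. They are bounded by $\ell_f(t)|Y(x)|$ and
$\ell_f(t)\norm{Y}$, respectively. Dominated convergence gives the limit in $V$
and the bound on $A_t$.

The second bound also shows that each row of $k_t(x,\cdot)$ has norm at most
$\ell_f(t)$ in $V$. So $k_t\in L^2(\mu_0\otimes\mu_0)$, and Fubini's theorem
gives the adjoint. Finally, $A_tY$ is a limit of measurable functions of $t$,
and consequently $A_t^\top Y$ is weakly measurable.
\end{proof}

\section{Clarke subdifferential and separation}\label{sec:clarke}

\subsection{Subgradients through the lift}

If $\varphi:V\to\R$ is locally Lipschitz, its Clarke derivative is
\[
\varphi^\circ(X;Y):=\limsup_{Z\to X,\ \rho\searrow0}\frac{\varphi(Z+\rho Y)-\varphi(Z)}{\rho}.
\]
It is upper semicontinuous in $(X,Y)$ and sublinear in $Y$, and it is
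$K$-Lipschitz in $Y$ when $\varphi$ is $K$-Lipschitz near $X$
\cite[Proposition~2.1.1]{Cl}. Replacing $Y$ by $Y_n$ changes the quotient by at
most $K\norm{Y_n-Y}$, so
\begin{equation}\label{eq:upper}
Z_n\to X,\quad Y_n\to Y,\quad\rho_n\searrow0\quad\Longrightarrow\quad
\limsup_n\frac{\varphi(Z_n+\rho_nY_n)-\varphi(Z_n)}{\rho_n}\le\varphi^\circ(X;Y).
\end{equation}

We need only one fact about $\partial_C$. It is the analogue in $V$ of the easy
half of the lifting formula in \cite[Section~4.2]{UT}, and it holds even when
$\mu_0$ has atoms.

\begin{lemma}\label{lem:lift}
Let $\mcG:\Pd\to\R$ be locally Lipschitz, let $X\in V$ be a homeomorphism of
$\R^d$, and put $\mu:=X_\#\mu_0$. If $\xi\in V$ satisfies
$\inner{\xi,Y}\le\hat\mcG^\circ(X;Y)$ for all $Y\in V$, then
$\xi\circ X^{-1}\in\partial_C\mcG(\mu)$.
\end{lemma}

\begin{proof}
Let $w$ be continuous with at most linear growth. Choose $Z_n\to X$ and
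$\rho_n\searrow0$ that realize the upper limit $\hat\mcG^\circ(X;w\circ X)$.
Along a subsequence, $Z_n$ converges a.e.\ and is dominated in $L^2(\mu_0)$, so
$w\circ Z_n\to w\circ X$ in $V$. With $\nu_n:=(Z_n)_\#\mu_0\to\mu$, we obtain
\begin{align*}
\inner{\xi\circ X^{-1},w}_\mu=\inner{\xi,w\circ X}
&\le\lim_n\frac{\hat\mcG(Z_n+\rho_n\,w\circ Z_n)-\hat\mcG(Z_n)}{\rho_n}\\
&=\lim_n\frac{\mcG((\id+\rho_nw)_\#\nu_n)-\mcG(\nu_n)}{\rho_n}\le D\mcG(\mu)(w).\qedhere
\end{align*}
\end{proof}

\subsection{A form of the Hahn--Banach theorem}

The next lemma is a case of the Mazur--Orlicz theorem \cite{MO}. We recall
Pt\'ak's proof \cite{Pt}.

\begin{lemma}\label{lem:MO}
Let $p$ be a sublinear functional on a real vector space, and suppose that
$p\ge0$ on a non-empty convex set $\mcC$. Then some linear functional
$\Lambda\le p$ is non-negative on $\mcC$.
\end{lemma}

\begin{proof}
Put $\tilde p(z):=\inf\{p(z+sh):s\ge0,\ h\in\mcC\}$. Then
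$-p(-z)\le\tilde p(z)\le p(z)$, and $\tilde p$ is sublinear because the vectors
$sh$ form a convex cone. The Hahn--Banach theorem gives a linear
$\Lambda\le\tilde p$. For $h\in\mcC$ we have
$\Lambda(-h)\le\tilde p(-h)\le p(0)=0$.
\end{proof}

\section{Pontryagin maximum principle}\label{sec:pmp}

The set $\{\mu^*_t:t\in[0,T]\}$ is compact. Hence there are $r_0,K>0$ such that
$\mcJ$, $g$ and all the functions $L(s,u,\cdot)$ are $K$-Lipschitz on each ball
of radius $r_0$ centered on this set. The functions
\[
p_\mcJ(Y):=\hat\mcJ^\circ(X^*_T;Y),\qquad
p_L(t,Y):=\hat L(t,u^*_t,\cdot)^\circ(X^*_t;Y),\qquad
p_g(t,Y):=\hat g^\circ(X^*_t;Y)
\]
are therefore sublinear and $K$-Lipschitz in $Y$. The function $p_g$ is upper
semicontinuous in $(t,Y)$. The function $p_L$ is Borel: by continuity of
$\hat L(t,u^*_t,\cdot)$, its defining upper limit can be taken over rational
$\rho$ and points $Z=X^*_t+Z_0$ with $Z_0\in V_0$.

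\subsection{Diffusive perturbation}

Let $\mcU_0$ consist of the controls $v\in\mcU_{ad}$ for which
$t\mapsto L(t,v_t,\mu^*_t)$ is integrable. For $v\in\mcU_0$, put
\[
b^v_t:=F(t,v_t,X^*_t)-F(t,u^*_t,X^*_t),\qquad
c^v_t:=L(t,v_t,\mu^*_t)-L(t,u^*_t,\mu^*_t).
\]
Let $\mcD\subset L^1(0,T;V\times\R)$ be the set of finite convex combinations of
the pairs $(b^v,c^v)$. To $(b,c)\in\mcD$ we attach the solution $\Psi=\Psi^b$ of
\begin{equation}\label{eq:lin}
\dot\Psi_t=A_t\Psi_t+b_t,\qquad\Psi_0=0,
\end{equation}
and the number
\[
Q(b,c):=\int_0^Tc_t\,dt+p_\mcJ(\Psi_T)+\int_0^Tp_L(t,\Psi_t)\,dt.
\]
Since $\Psi$ is linear in $b$, both $Q(b,c)$ and $p_g(t,\Psi_t)$ are convex
functions of $(b,c)$. The following proposition is proved in
Appendix~\ref{app:pert}.

\begin{proposition}[Realization of variations]\label{prop:pert}
For each $(b,c)\in\mcD$ there are controls $u^\rho$ of finite cost, defined for
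small $\rho>0$, such that $d_{L^2}(u^\rho,u^*)\to0$ as $\rho\searrow0$ and
\[
X^{u^\rho}=X^*+\rho\Psi+o(\rho)\ \text{ in }C([0,T];V),\qquad
\limsup_{\rho\searrow0}\frac{J(u^\rho)-J(u^*)}{\rho}\le Q(b,c).
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1} (No direction of decrease).
We claim that each $(b,c)\in\mcD$ satisfies
\begin{equation}\label{eq:primal}
Q(b,c)\ge0\qquad\text{or}\qquad p_g(t,\Psi_t)\ge0\ \text{ for some }t\in I.
\end{equation}
Suppose that $Q(b,c)<0$. For small $\rho$, the controls of
Proposition~\ref{prop:pert} cost less than $u^*$, so by local minimality they
violate the state constraint. Thus there are $\rho_n\searrow0$ and $t_n\to t$
with
\[
\hat g\big(X^{u^{\rho_n}}_{t_n}\big)>0\ge\hat g\big(X^*_{t_n}\big).
\]
Both outer terms tend to $g(\mu^*_t)$, so $t\in I$. Now apply \eqref{eq:upper}
with $Z_n=X^*_{t_n}$ and
$Y_n=(X^{u^{\rho_n}}_{t_n}-X^*_{t_n})/\rho_n\to\Psi_t$. This gives
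$p_g(t,\Psi_t)\ge0$.

\medskip
\noindent\textbf{Step 2} (Multipliers).
Let $S:=I\cup\{-1\}$, a compact set whose extra point indexes the cost. For
$(b,c)\in\mcD$, define a bounded upper semicontinuous function on $S$ by
\[
q_{b,c}(-1):=Q(b,c),\qquad q_{b,c}(t):=p_g(t,\Psi_t)\quad(t\in I).
\]
These values are convex in $(b,c)$, so the non-empty set
\[
\mcC:=\{h\in C(S):h\ge q_{b,c}\text{ for some }(b,c)\in\mcD\}
\]
is convex. By \eqref{eq:primal}, the sublinear functional $h\mapsto\max_Sh$ is
non-negative on $\mcC$. Lemma~\ref{lem:MO} gives a linear functional $\Lambda$
that is non-negative on $\mcC$ and satisfies
$\min_Sh\le\Lambda(h)\le\max_Sh$ on $C(S)$. By the Riesz theorem, $\Lambda$ is a
probability measure on $S$. Write it as $\alpha^*\delta_{-1}+\lambda^*$, with
$\lambda^*$ carried by $I$. This proves conditions 1 and 2.

Each $q_{b,c}$ is the decreasing limit of the functions
$h_n(s):=\sup_{s'\in S}(q_{b,c}(s')-n|s-s'|)$, which belong to $\mcC$. By
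monotone convergence,
\begin{equation}\label{eq:mult}
\alpha^*Q(b,c)+\int p_g(t,\Psi_t)\,\lambda^*(dt)\ge0\qquad\forall(b,c)\in\mcD.
\end{equation}

\medskip
\noindent\textbf{Step 3} (Subgradients).
On the Hilbert space $W:=\R\times V\times L^2(dt;V)\times L^2(\lambda^*;V)$,
consider the sublinear functional
\[
p(r,Y,Y',Y''):=r+p_\mcJ(Y)+\int_0^Tp_L(t,Y'_t)\,dt+\int p_g(t,Y''_t)\,\lambda^*(dt).
\]
By \eqref{eq:mult}, it is non-negative on the convex set
\[
\Big\{\Big(\alpha^*\int_0^Tc_t\,dt,\ \alpha^*\Psi_T,\ \alpha^*\Psi,\ \Psi\Big):(b,c)\in\mcD\Big\}.
\]
Lemma~\ref{lem:MO} gives a linear $\Lambda'\le p$ that is non-negative on this
set. Since $|p|$ is bounded by a multiple of the norm, $\Lambda'$ is continuous
and is represented by some $(\beta,\xi_\mcJ,\xi_L,\xi_g)\in W$. On the first
factor, $\Lambda'\le p$ forces $\beta=1$. Hence, for all $(b,c)\in\mcD$,
\begin{equation}\label{eq:vi}
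\alpha^*\int_0^Tc_t\,dt+\alpha^*\inner{\xi_\mcJ,\Psi_T}
+\alpha^*\int_0^T\inner{\xi_L(t),\Psi_t}\,dt+\int\inner{\xi_g(t),\Psi_t}\,\lambda^*(dt)\ge0.
\end{equation}

Now test $\Lambda'\le p$ on the second factor with $Y\in V_0$, and on each of
the last two with $\mathbf 1_BY$, where $B\subset[0,T]$ is Borel. We find
\[
\inner{\xi_\mcJ,Y}\le p_\mcJ(Y),\qquad
\inner{\xi_L(t),Y}\le p_L(t,Y)\ \ \text{a.e.},\qquad
\inner{\xi_g(t),Y}\le p_g(t,Y)\ \ \lambda^*\text{-a.e.}
\]
As $V_0$ is countable, the exceptional sets can be chosen independent of $Y$.
The inequalities then extend to all $Y\in V$ by continuity. Take representatives
of $\xi_L$ and $\xi_g$ that are Borel in $(t,x)$. By Lemma~\ref{lem:lift},
\begin{equation}\label{eq:zeta}
\zeta^*_\mcJ:=\xi_\mcJ\circ(X^*_T)^{-1},\qquad
\zeta^*_L(t):=\xi_L(t)\circ(X^*_t)^{-1},\qquad
\zeta^*_g(t):=\xi_g(t)\circ(X^*_t)^{-1}
\end{equation}
are Borel selections of the required subdifferentials. This includes the case
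$\alpha^*=0$.

\medskip
\noindent\textbf{Step 4} (Maximization of the Hamiltonian).
In $V$, the adjoint equation \eqref{eq:adj} reads
\begin{equation}\label{eq:adjV}
P^*_t=-\alpha^*\xi_\mcJ+\int_t^T\big(A_s^\top P^*_s-\alpha^*\xi_L(s)\big)\,ds
-\int_{(t,T]}\xi_g(s)\,\lambda^*(ds).
\end{equation}
Its unique solution satisfies condition 3, by Proposition~\ref{prop:adj}. Take
the inner product of \eqref{eq:adjV} with $\dot\Psi_t$ and integrate in $t$.
Since $\int_0^s\dot\Psi_t\,dt=\Psi_s$, Fubini's theorem gives
\[
\int_0^T\inner{P^*_t,A_t\Psi_t+b_t}\,dt=-\alpha^*\inner{\xi_\mcJ,\Psi_T}
+\int_0^T\inner{A_s^\top P^*_s-\alpha^*\xi_L(s),\Psi_s}\,ds
-\int\inner{\xi_g(s),\Psi_s}\,\lambda^*(ds).
\]
The terms containing $A$ cancel, and \eqref{eq:vi} becomes
\begin{equation}\label{eq:intmax}
\int_0^T\big(\inner{P^*_t,b_t}-\alpha^*c_t\big)\,dt\le0\qquad\forall(b,c)\in\mcD.
\end{equation}

Fix $u\in U$ and a Borel set $B\subset[0,T]$. The control $v$ equal to $u$ on
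$B$ and to $u^*$ elsewhere lies in $\mcU_0$, because $t\mapsto L(t,u,\mu^*_t)$
is continuous. Since
$H(t,u,\gamma^*_t,\alpha^*)=\inner{P^*_t,F(t,u,X^*_t)}-\alpha^*L(t,u,\mu^*_t)$,
inequality \eqref{eq:intmax} for $(b^v,c^v)$ says that
\[
\int_B\big(H(t,u,\gamma^*_t,\alpha^*)-H(t,u^*_t,\gamma^*_t,\alpha^*)\big)\,dt\le0.
\]
As $B$ is arbitrary, the integrand is non-positive for a.e.\ $t$. Let $u$ range
over a countable dense subset of $U$ and use the continuity of $H$ in $u$. This
proves condition 4. \qed

\appendix

\section{Diffusive perturbation}\label{app:pert}

\begin{proof}[Proof of Proposition~\ref{prop:pert}]
\emph{The controls.}
Write $(b,c)=\sum_{i=1}^N\theta_i(b^{v_i},c^{v_i})$ with $v_i\in\mcU_0$,
$\theta_i\ge0$ and $\sum_i\theta_i=1$. Fix $\rho\in(0,1)$. Cut $[0,T]$ into $n$
equal cells, and in each cell choose disjoint intervals of lengths
$\rho\theta_iT/n$, $i=1,\dots,N$. Let $E^n_i$ be the union of the intervals with
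index $i$. The function $\chi^n_i:=\mathbf 1_{E^n_i}-\rho\theta_i$ satisfies
$|\chi^n_i|\le1$ and has integral zero on each cell. It follows that
\begin{equation}\label{eq:RL}
\sup_t\Big\|\int_0^t\chi^n_i(s)h(s)\,ds\Big\|\xrightarrow[n\to\infty]{}0
\qquad\forall h\in L^1(0,T;V\times\R).
\end{equation}
Indeed, if $h=\mathbf 1_{[s_1,s_2]}z$, at most two cells contribute and the
supremum is at most $2T\norm{z}/n$. Such functions span a dense subspace, and
the supremum is a seminorm in $h$ bounded by $\norm{h}_{L^1}$.

Let $u^\rho$ equal $v_i$ on $E^n_i$, and $u^*$ outside
$E_\rho:=\bigcup_iE^n_i$. Then $u^\rho\in\mcU_0$ and
\[
(b^{u^\rho},c^{u^\rho})-\rho(b,c)=\sum_i\chi^n_i\,(b^{v_i},c^{v_i}).
\]
By \eqref{eq:RL}, we can choose $n=n(\rho)$ so that
\begin{equation}\label{eq:switch}
\sup_t\Big\|\int_0^t\big((b^{u^\rho}_s,c^{u^\rho}_s)-\rho(b_s,c_s)\big)\,ds\Big\|\le\rho^2.
\end{equation}
The set $E_\rho$ has measure $\rho T$, so
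$d^2_{L^2}(u^\rho,u^*)\le\sum_i\int_{E_\rho}d_U^2(v_i(t),u^*_t)\,dt\to0$.

\smallskip
\emph{The flow.}
Put $X^\rho:=X^{u^\rho}$, $Z^\rho:=X^*+\rho\Psi$ and
\[
R_\rho(s,u):=\frac{F(s,u,Z^\rho_s)-F(s,u,X^*_s)}{\rho}-A_s\Psi_s.
\]
By \eqref{eq:ode} and \eqref{eq:lin},
\[
X^\rho_t-Z^\rho_t=\int_0^t\big(F(s,u^\rho_s,X^\rho_s)-F(s,u^\rho_s,Z^\rho_s)\big)\,ds
+\rho\int_0^tR_\rho(s,u^\rho_s)\,ds+\int_0^t\big(b^{u^\rho}_s-\rho b_s\big)\,ds.
\]
We have $\norm{R_\rho(s,u)}\le4\ell_f(s)\norm{\Psi}_\infty$ for every $u$, and
$R_\rho(s,u^*_s)\to0$ a.e.\ by Lemma~\ref{lem:A}. Hence
\[
\int_0^T\norm{R_\rho(s,u^\rho_s)}\,ds
\le\int_0^T\norm{R_\rho(s,u^*_s)}\,ds+4\norm{\Psi}_\infty\int_{E_\rho}\ell_f(s)\,ds\longrightarrow0.
\]
Together with \eqref{eq:Flip} and \eqref{eq:switch}, this gives
\[
\norm{X^\rho_t-Z^\rho_t}\le\int_0^t2\ell_f(s)\norm{X^\rho_s-Z^\rho_s}\,ds+o(\rho)
\]
uniformly in $t$. By Gr\"onwall's lemma, $\norm{X^\rho-Z^\rho}_\infty=o(\rho)$.

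\smallskip
\emph{The cost.}
For small $\rho$, the quotient
$\Theta_\rho(t,u):=(\hat L(t,u,X^\rho_t)-\hat L(t,u,X^*_t))/\rho$ is bounded in
absolute value by $M:=K(\norm{\Psi}_\infty+1)$. Thus $J(u^\rho)$ is finite, and
\[
\frac{J(u^\rho)-J(u^*)}{\rho}=\frac1\rho\int_0^Tc^{u^\rho}_t\,dt
+\frac{\hat\mcJ(X^\rho_T)-\hat\mcJ(X^*_T)}{\rho}+\int_0^T\Theta_\rho(t,u^\rho_t)\,dt.
\]
The first term tends to $\int_0^Tc_t\,dt$ by \eqref{eq:switch}. The upper limit
of the second is at most $p_\mcJ(\Psi_T)$ by \eqref{eq:upper}. The third is at
most $\int_0^T\Theta_\rho(t,u^*_t)\,dt+2M\rho T$. By \eqref{eq:upper} and
Fatou's lemma applied to $M-\Theta_\rho$, its upper limit is at most
$\int_0^Tp_L(t,\Psi_t)\,dt$. The three bounds add up to $Q(b,c)$.
\end{proof}

\section{Well-posedness of the adjoint equation}\label{app:adj}

\begin{proposition}\label{prop:adj}
Equation \eqref{eq:adjV} has a unique solution $P^*\in BV([0,T];V)$. It
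satisfies condition 3 of Theorem~\ref{thm:main} for the selections
\eqref{eq:zeta}.
\end{proposition}

\begin{proof}
The curve $m^*_t=\int_{[0,t]}\xi_g\,d\lambda^*$ is bounded and has variation at
most $\int\norm{\xi_g}\,d\lambda^*$. For $Y:=P^*-m^*$, equation \eqref{eq:adjV}
becomes
\[
\dot Y_t=-A_t^\top(Y_t+m^*_t)+\alpha^*\xi_L(t),\qquad Y_T=-\alpha^*\xi_\mcJ-m^*_T.
\]
By Lemma~\ref{lem:A} and the Cauchy--Lipschitz theorem, this has a unique
absolutely continuous solution. So $P^*$ exists, is unique and has bounded
variation. The curve $\gamma^*$ has bounded variation too, because
$\dW(\gamma^*_t,\gamma^*_s)\le\norm{X^*_t-X^*_s}+\norm{P^*_t-P^*_s}$.

It remains to compare \eqref{eq:adjV} with the pointwise form \eqref{eq:adj}.
The coefficients $a_t(x)$ and $k_t(x,y)$ are jointly measurable for
$x,y\in\supp\mu_0$. Indeed, they are continuous in space, while $a_t(x)$ and the
$\mu_0$-averages of $k_t(x,\cdot)$ over balls are limits of difference quotients
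of $f$, hence measurable in $t$.

Insert a jointly Borel representative of $P^*$ in the right-hand side of
\eqref{eq:adjV}, and evaluate at $x$ using the formula for $A_s^\top$. By
Fubini's theorem, outside one $\mu_0$-null set the result is defined for all
$t$, and it represents $P^*_t$. This new representative agrees with the old one
$dt\otimes\mu_0$-a.e., so it solves \eqref{eq:adj} for $\mu_0$-a.e.\ $x$.
Conversely, integrating \eqref{eq:adj} over $(t,T]$ gives \eqref{eq:adjV}, so
uniqueness holds for \eqref{eq:adj} as well.
\end{proof}

\end{document}
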